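# On the Cost of Selection Diversity: Nearly Tight Iteration Bounds for Fixed-Step Bilevel Hard Thresholding

Claude

*Autonomous unpublished manuscript*

## Abstract

Bilevel exclusive sparsity encourages diverse feature selection by adding a quota for each group to the overall sparsity budget. On well-conditioned problems, iterative hard thresholding (IHT) under these constraints approaches a ball around the target at a linear rate. We ask whether it also becomes stationary at such a rate, and we show that it does not.

We study least squares with disjoint groups and a fixed step length $\gamma/\rho_+$, where $\rho_+$ is the restricted smoothness constant. We count the iterations until a step is no longer than $\varepsilon$. There are two main results. 1) With $O(\log(1/\varepsilon))$ features and all quotas equal to one, IHT can need $\varepsilon^{-2+\delta}$ iterations, for any fixed $\delta>0$. For $\gamma<1$ this matches the exponent of the generic nonconvex bound. 2) With a fixed number $m$ of groups, sparsity $s$, a bounded condition number, fixed $\gamma<1$, and a sufficiently small inverse-polynomial tolerance, the worst case is $s^m$ up to logarithmic factors. The lower bounds start from zero and hold for every $\gamma\in(0,1]$, on instances that depend on $\gamma$ and have condition number arbitrarily close to one.

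## 1. Introduction

Many selection problems require the chosen features to be spread over several categories. Yang, Huang, Tran, Liu and Huang [13] model this requirement by

$$\min_{\mathbf w\in\mathbb R^p} f(\mathbf w)\quad\text{s.t.}\quad \|\mathbf w\|_0\le s,\qquad \|\mathbf w_g\|_0\le \mathbf t_g\quad(g\in\mathcal G).\tag{1}$$

They solve (1) by IHT. When the restricted condition number is below $4/3$ and the step length is $1/\rho_+$, their Theorem 2 gives, for any feasible target $\bar{\mathbf w}$,

$$\|\mathbf w^k-\bar{\mathbf w}\|\le\alpha^k\|\mathbf w^0-\bar{\mathbf w}\|+\frac{2\,\|\mathrm P_{\Omega(2s,2\mathbf t)}(\nabla f(\bar{\mathbf w}))\|}{(1-\alpha)\rho_+},\qquad \alpha=2\sqrt{1-\rho_-/\rho_+}.$$

The rate $\alpha$ does not involve the number of groups, and the projection is cheap. This suggests that diversity costs nothing computationally. However, the bound says nothing about the motion inside the limiting ball, and that motion decides when the usual stopping test is met.

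We determine the worst-case stopping time up to lower-order factors. Each additional group can multiply it by a factor of order $s$. With many groups it can be exponential in the number of features, even when $\alpha$ is arbitrarily small.

The cause is that each group has its own threshold. With a single threshold, a short step that admits a new feature shows that every gradient entry is small. With quotas, it shows this only inside one group. Groups with small coefficients can therefore work for a long time while groups with large coefficients wait, and the latter can restart the former many times.

**Notation and definition**

- $f(\mathbf w)=\frac1{2n}\|X\mathbf w-\mathbf y\|^2$, and $\mathcal G$ is a partition of the features into $m$ groups.
- $\Omega(s,\mathbf t)$ is the feasible set of (1), $\mathrm P_{\Omega(s,\mathbf t)}$ is the projection onto it, and $f_\star$ is the optimal value.
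- $\rho_-$ and $\rho_+$ are the minimum and maximum of $\|X\mathbf w\|^2/n$ over unit vectors in $\Omega(3s,3\mathbf t)$.
- An instance is *$\kappa$-conditioned* if all eigenvalues of $X^\top X/n$ lie in $[\rho_+/\kappa,\rho_+]$. This implies $\rho_+/\rho_-\le\kappa$.

## 2. Related Work

**Convergence to a target.** Jain et al. [7] analyze IHT with a relaxed sparsity budget. Adcock et al. [1] prove recovery bounds under per-group quotas, with an isometry condition that does not depend on the number of groups. As in [13], the progress is measured against a sparse target, not by the length of the steps.

**Convergence to a stationary point.** Beck and Eldar [3] study the fixed points of IHT and establish the descent inequality recalled in Section 3. Local linear rates appear in [2, 11]. Lu [8] bounds the number of support changes for the $L_0$-penalized problem, where the threshold is constant. Xiao et al. [12] bound the identification time for complementarity-constrained least squares in terms of an instance-dependent margin. We know of no earlier bounds that determine how the stopping time depends on the number of groups.

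**Slow descent.** The exponent in $\varepsilon^{-2}$ is known to be sharp for smooth nonconvex objectives [5, 4]. Our objectives are strongly convex quadratics in logarithmic dimension. The idea of building a counter from separated scales comes from exponential lower bounds for symmetric neural networks [6, 9] and for $k$-means [10]. Here the counter must run under hard thresholding with a Hessian close to the identity. Reaching the sharp exponents also requires either one group per digit or very little loss of objective value per digit.

## 3. Algorithm

From a feasible $\mathbf w^0$, IHT computes

$$\mathbf w^{k+1}\in\mathrm P_{\Omega(s,\mathbf t)}\big(\mathbf w^k-\eta\nabla f(\mathbf w^k)\big),\qquad \eta=\gamma/\rho_+,\quad 0<\gamma\le1.\tag{2}$$

The projection keeps the $\mathbf t_g$ entries of largest magnitude in each group, and then the $s$ largest of these [13, Lemma 1]. All our results hold for every way of breaking ties. Define

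$$d_k=\|\mathbf w^{k+1}-\mathbf w^k\|,\qquad T=\min\{k:d_k\le\varepsilon\},\qquad R=\frac{f(\mathbf w^0)-f_\star}{\rho_+\varepsilon^2}.$$

Thus $T$ is the stopping time, and $R$ is the scale-free version of $\varepsilon^{-2}$.

Since $\mathbf w^k$ is a candidate in the projection, $\langle\nabla f(\mathbf w^k),\mathbf w^{k+1}-\mathbf w^k\rangle\le-d_k^2/(2\eta)$. The quadratic term of $f$ is at most $\rho_+d_k^2/2$, so

$$f(\mathbf w^k)-f(\mathbf w^{k+1})\ge\frac{1-\gamma}{2\gamma}\,\rho_+d_k^2.\tag{3}$$

For $\gamma<1$, summing gives the standard bound

$$T\le\frac{2\gamma}{1-\gamma}R,\tag{4}$$

which makes no use of convexity.

## 4. Main Results

We first allow many groups and then fix their number. The instances are described in Section 5, and the proofs are in the supplemental materials.

### 4.1. Convergence Rate

**Theorem 1.** (Many groups) *Let $\kappa>1$, $\gamma\in(0,1]$ and $\delta\in(0,1)$. There is $C=C(\kappa,\gamma,\delta)$ such that, for every $r\ge C$, some $\kappa$-conditioned instance and tolerance satisfy the following.*

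- *There are at most $C\log r$ features, every group has at most $C$ features, and every quota is one.*
- *Started at $\mathbf w^0=0$, IHT has $R\le r$ and $T\ge r^{1-\delta}$.*

Hence (4) cannot be improved to $\mathrm{poly}(p)\,R^{1-\delta}$ for any $\delta>0$, even for nearly orthogonal designs. The stopping time in Theorem 1 is exponential in $p$.

The theorem covers the step length $1/\rho_+$ suggested in [13]. On these instances every nonzero step strictly decreases $f$. A line search that starts from $\eta$ and shrinks it only when $f$ fails to decrease therefore produces the same iterates.

### 4.2. The Cost of Each Group

**Theorem 2.** (Upper bound) *Suppose that $\rho_+/\rho_-\le\kappa$ and $\gamma\in(0,1)$. Put $\Lambda=\log\big(3+2R/(1-\gamma)\big)$. From any feasible starting point,*

$$T\le(4\kappa)^{(m+1)^2}\,s^m\left(\frac{2\Lambda}{\gamma(1-\gamma)}\right)^{m+1}.$$

**Theorem 3.** (Lower bound) *Let $\kappa>1$, $\gamma\in(0,1]$ and $m\ge1$. There is $C=C(\kappa,\gamma,m)$ such that, for arbitrarily large $s$, some $\kappa$-conditioned instance with $m$ groups and $p\le3s$, and some tolerance, satisfy*

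$$R\le s^C\qquad\text{and}\qquad T\ge\Big(\frac{s}{6m}\Big)^m$$

*when IHT is started at $\mathbf w^0=0$.*

Fix $m$, $\kappa>1$ and $\gamma<1$, and consider instances with $R\le s^C$. The worst-case stopping time then lies between $\Omega(s^m)$ and $O(s^m\log^{m+1}s)$. Ordinary sparsity is the case $m=1$, and each further group raises the exponent of $s$ by exactly one.

## 5. Hard Instances

Both lower bounds use a counter with $L$ levels. A level switches on a row of relays, one at a time. On the way it resets the level below $B$ times, and each time it waits for that level to finish. Here $L\ge1$ and $B\ge2$ are integers. Put

$$\theta=\frac{\kappa-1}{\kappa+1},\quad \eta=\frac\gamma{1+\theta},\quad\lambda=1-\eta,\quad K=\frac4\eta,\quad U=\frac{40}{\eta^5},\quad\tau=\Big(\frac{\theta\lambda}U\Big)^4,\quad N=4B+2.$$

### 5.1. Scales, Links and Scores

Each coordinate $a$ has a *scale* $e_a\ge1$ and a *bias* $b_a$. Its *value* is $x_a=\mathbf w_a/\sqrt{e_a}$. A *link* of strength $\beta$ from $a$ to $a'$ sets $J_{aa'}=J_{a'a}=\beta\sqrt{e_{a'}/e_a}$. All other entries of $J$ are zero. We choose the quadratic $f$ so that

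$$\mathbf w-\eta\nabla f(\mathbf w)=\lambda\mathbf w+J\mathbf w+(\sqrt{e_a}\,b_a)_a.\tag{5}$$

The *score* $z(a)$ is entry $a$ of (5) divided by $\sqrt{e_a}$. The link above adds $\beta x_a$ to $z(a')$. It also adds the *reaction* $\beta(e_{a'}/e_a)x_{a'}$ to $z(a)$.

We specify the instance by listing the scores without their reactions. Constant terms are biases, and each term involving another coordinate is a link from that coordinate. A coordinate and its value share one name.

### 5.2. Levels

Level $\ell\le L$ consists of $N$ *relays* $(u_j^+,u_j^-,v_j)$, all of scale $e_\ell$. Relay $j$ is *on* if $v_j\ne0$, and it is a *sensor* if $j\equiv1\pmod4$. The scores are

$$
\begin{aligned}
u_j^\pm:&\quad\lambda u_j^\pm+\eta\Big(1+\frac{j\sigma_\ell}{16N}\Big)\pm F_{\ell,j},\\
v_j\ \text{(sensor)}:&\quad\lambda v_j+1+\sigma_\ell\Big(v_{j-1}+v_N^{(\ell-1)}-\frac3{2\eta}\Big),\\
v_j\ \text{(otherwise)}:&\quad\lambda v_j+1+\tau_\ell\Big(v_{j-1}-\frac12\Big).
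\end{aligned}\tag{6}
$$

Here $v_N^{(\ell-1)}$ belongs to level $\ell-1$. The symbols $v_0$ and $v_N^{(0)}$ denote the constant $1/\eta$. The *forces* $F_{\ell,j}$ and the parameters $\sigma_\ell,\tau_\ell,e_\ell$ are defined below.

Each level $2\le\ell\le L$ has $B$ *drives*

$$D_{\ell,i}=K(v_{4i-2}-v_{4i}),\qquad 1\le i\le B.$$

We call $4i-2$ the *start relay* and $4i$ the *stop relay* of this drive.

Level $L+1$ consists of one coordinate $o$, with scale $e_{L+1}$ and score $\lambda o+1$. Its only drive is $D_{L+1,1}=K(1/\eta-o)$. We regard $o$ as the stop relay of this drive, and the constant $1/\eta$ as a start relay that is always on.

### 5.3. Two Ways to Reset a Level

**Direct design.** Set $F_{\ell-1,j}=\sum_iD_{\ell,i}$. Each level $\ell\le L$ is one group with quota $N$. The coordinate $o$ joins the group of level $L$, whose quota becomes $N+1$.

**Gated design.** Each level $2\le\ell\le L+1$ receives a *gate* of scale $e'_\ell$. The gate has a coordinate $h_0$ with score $\lambda h_0+1$. For each drive it also has a coordinate $h_i$ with score $\lambda h_i+D_{\ell,i}$. Set

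$$F_{\ell-1,j}=K\sum_{i\ge1}H_{ij}h_i,$$

where $H$ is a $B\times N$ submatrix of a Sylvester–Hadamard matrix of order less than $2N$. Thus $H_{ij}=\pm1$ and $\|H\|^2\le2N$. Each relay, each gate, and $\{o\}$ is a group with quota one. The Hadamard signs let every $h_i$ reset all $N$ relays while keeping $\|J\|$ small.

**Parameters.** Start from $e_1=1$, $\tau_1=\tau$ and $\sigma_1=\tau/N$. For $2\le\ell\le L+1$, use the following table.

| | Direct | Gated |
|---|---|---|
| $\tau_\ell$ | $\tau\sigma_{\ell-1}/N$ | $\tau$ |
| $e'_\ell$ | not used | $NKUe_{\ell-1}/\tau$ |
| $e_\ell$ | $8NKUe_{\ell-1}/\tau_\ell$ | $8KUe'_\ell/\tau$ |

In both designs put

$$\sigma_\ell=\frac{\tau_{\ell-1}e_{\ell-1}}{8NUe_\ell}\quad(2\le\ell\le L+1),\qquad\varepsilon=\frac\eta{64}\min_{1\le\ell\le L+1}\sigma_\ell,\qquad s=\sum_g\mathbf t_g.$$

Finally, add to the group of $o$ a dummy coordinate $\mathbf w_\circ$ that contributes $(1+\theta)\mathbf w_\circ^2/2$ to $f$. It stays at zero and serves only to fix $\rho_+$.

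The overall budget is redundant in these instances, so the slowdown comes from the quotas alone. To have $\sum_g\mathbf t_g>s$ as in [13], one can move the dummy into an extra group of its own without changing $s$.

## 6. Conclusion

Diversity quotas keep each iteration of IHT cheap, but they can greatly increase the number of iterations. For a fixed step below $1/\rho_+$ and a bounded condition number, the worst-case exponent of $s$ at polynomial accuracy equals the number of groups. With logarithmically many groups, strong convexity does not improve the generic exponent of $\varepsilon$.

These are worst-case results for the iteration (2). They leave open what happens under random noise or under other step-length rules.

## Supplemental Materials

Lemmas 4–7 concern both designs. Define

$$\nu_\ell=3U\tau_\ell,\qquad\omega_\ell=\frac{2K\nu_\ell}\eta,\qquad q=\begin{cases}\lambda/(2B)&\text{(direct)},\\ 1-\lambda/2&\text{(gated)}.\end{cases}$$

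Since $K\le U/10$ and $\tau\le\lambda/U^4$, the definitions give

$$N\sigma_\ell\le\tau_\ell\le\tau,\qquad \nu_\ell\le\frac\lambda{100},\qquad\omega_\ell\le U^2\tau_\ell\le\frac\eta{1600}.\tag{7}$$

In the direct design they also give, for $\ell\ge2$,

$$B\omega_\ell\le\frac{\eta\sigma_{\ell-1}}{1600},\qquad\frac{3\sigma_{\ell-1}}\eta\le q.\tag{8}$$

In particular, $2\omega_\ell\le q$ for $\ell\ge2$ in both designs.

**Lemma 4.** *The quadratic $f$ can be realized as a $\kappa$-conditioned least squares loss with $\rho_+=1+\theta$, so that $\eta=\gamma/\rho_+$. Moreover,*

$$f(0)-f_\star\le\frac{pU^2e_{L+1}}{2\eta^2(1-\theta)}.$$

*Proof.* We split the links into types. The links of each type form blocks on disjoint sets of coordinates, so it suffices to bound one block of each type.

- Links between consecutive relays form paths, of norm at most $2\tau$.
- Links from $v_N^{(\ell-1)}$ to sensors form stars, of squared norm at most $N\sigma_\ell^2e_\ell/e_{\ell-1}\le\tau^2$.
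- Direct reset links have squared norm at most $4BNK^2e_{\ell-1}/e_\ell\le B\tau_\ell\le\tau$.
- Links into one $h_i$ have squared norm at most $2K^2e'_\ell/e_\ell\le\tau$.
- Links out of a gate have squared norm at most $2\|H\|^2K^2e_{\ell-1}/e'_\ell\le4K\tau/U\le\tau$.

Hence $\|J\|\le5\sqrt\tau<\eta\theta$. The Hessian $A$ is $I-J/\eta$ together with the dummy entry $1+\theta$. Its spectrum lies in $[1-\theta,1+\theta]$, and the dummy coordinate attains the upper end.

Put $\mathbf c=-\nabla f(0)$, $n=p$, $X=\sqrt nA^{1/2}$ and $\mathbf y=\sqrt nA^{-1/2}\mathbf c$. Then $f\ge0$ and $f(0)=\mathbf c^\top A^{-1}\mathbf c/2$. Every bias has magnitude at most $U$, and $e_{L+1}$ is the largest scale, which gives the last claim. □

Off the dummy coordinate, the eigenvalues of $A$ are strictly below $\rho_+$. The derivation of (3) therefore gives strict descent even when $\gamma=1$, as stated in Section 4.1.

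**Regular points.** Level $\ell$ is *in position* $\pi\in\{0,\dots,N\}$ if its nonzero coordinates are $v_1,\dots,v_\pi$ and one member $u_j$ of each pair $u_j^\pm$ with $j>\pi$, and if

$$1-\nu_\ell\le v_j\le\frac{1+\nu_\ell}\eta\quad(j\le\pi),\qquad1-\frac{\sigma_\ell}4\le u_{\pi+1}<\dots<u_N\le U.$$

A level in position $N$ is *full*. Level $0$ counts as full. A point is *regular* if the following hold.

- Every level $\ell\le L$ is in some position $\pi_\ell$.
- The coordinate $o$ satisfies the bounds displayed for $v_j$, with $\ell=L+1$.
- Every gate has exactly one nonzero coordinate, either $h_0\in[1,1/\eta]$ or some $h_i\in[1,9/\eta^3]$.

At a regular point all values lie in $[0,U]$ and all drives are at most $8/\eta^2$. The choice of scales bounds the reactions as follows.

- The coordinates $u_j^\pm$ and $h_0$ receive no reaction.
- The total reaction on each other $h_i$ has magnitude at most $NKUe_{\ell-1}/e'_\ell=\tau$.
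- The reaction of $v_{j+1}$ on $v_j$ is at most $U\tau_\ell$, and it vanishes when $v_j=0$.
- The remaining reactions act on start relays, stop relays and last relays. None of these is a sensor, and the total on each has magnitude at most $\tau_\ell/8$.

Consequently,

$$|z(v_j)-\lambda v_j-1|\le\nu_\ell.\tag{9}$$

The same bound holds for $o$, and it also holds at the point $0$.

Call an off relay $j$ *ready* if $j=\pi_\ell+1$ and, when $j$ is a sensor, level $\ell-1$ is full. For an off relay, (6) and the reaction bounds give

$$0<z(v_j)<1-\frac{\sigma_\ell}4\ \text{ if it is not ready},\qquad z(v_j)\ge1+\frac{\tau_\ell}4\ \text{ if it is a ready non-sensor}.\tag{10}$$

Indeed, a sensor that is not ready has one input equal to zero and the other at most $1.01/\eta$. A non-sensor that is not ready has score at most $1-3\tau_\ell/8$. A ready non-sensor has score at least $1+\tau_\ell(1-\nu_\ell-\frac12-\frac18)$.

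**Lemma 5.** *At a regular point, let level $\ell$ be in position $\pi$. Suppose that $F_{\ell,j}=\varsigma_jF$ for signs $\varsigma_j$ and a number $F\le36/\eta^4$, and that each nonzero $u_j$ is $u_j^{\varsigma_j}$.*

*(a) Suppose the force is weak, meaning $-\eta\sigma_\ell/4\le F\le\lambda/2$. Then the next position is $\pi$ or $\pi+1$. It is $\pi$ if no relay is ready, and it is $\pi+1$ if $z(v_{\pi+1})>z(u_{\pi+1})$.*

*(b) Suppose that $\pi=N$ and $F\ge3/\eta$, or that $\pi=0$ and $F\ge2\sigma_\ell/\eta$. Then the next position is $0$, with nonzero coordinates $u_j^{\varsigma_j}$.*

*Proof.* We identify the $N$ scores of largest magnitude in the level. They will include exactly one coordinate of each relay, so both groupings select them. In the direct design $o$ always takes the extra slot, because $e_{L+1}/e_L\ge U^4$ and all scores of level $L$ have magnitude at most $U$.

The bounds on the selected $v_j$ persist by (9). The upper bound on $u_j$ persists because $\lambda U+2+36/\eta^4\le U$. The selected $u_j$ are strictly increasing because their biases are.

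(a) The nonzero $u_j$ have scores above $1-\sigma_\ell/4$. The nonzero $v_j$ have scores at least $(1+\lambda)(1-\nu_\ell)>1+\nu_\ell$, while $z(v_{\pi+1})\le1+\nu_\ell$ if $\pi<N$. Each zero coordinate $u_j^\pm$ has a score of magnitude at most

$$\eta+\sigma_\ell/16+\lambda/2<1-\sigma_\ell/4.$$

By (10), the only possible change of support is that a ready $v_{\pi+1}$ replaces $u_{\pi+1}$. Comparing these two scores decides whether it does.

(b) In the first case, each $u_j^{\varsigma_j}$ has score above $F$. Its partner has a score of magnitude below $F$, and each $v_j$ has score at most $(1+\nu_\ell)/\eta<F$.

In the second case, each nonzero $u_j$ has score above $1-\sigma_\ell/4+F$. This exceeds the magnitude of every partner's score. It also exceeds $z(v_1)$, which is at most $1+\sigma_\ell/\eta$. The other relays are not ready. □

Call a drive $D_{\ell,i}$ *quiet* if $D_{\ell,i}\le q$ and, in the gated design, $h_i=0$.

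**Lemma 6.** *Let $\mathbf w^0=0$. For every $k\ge1$, the point $\mathbf w^k$ is regular and every drive satisfies $D_{\ell,i}\ge-\omega_\ell$. Moreover, $\mathbf w^k$ is in one of two states, each with a current level $c$.*

- ***Calm.*** *All drives are quiet, and $c$ is the lowest level that is not full. If all levels are full, then $c=L+1$.*
- ***Episode.*** *Exactly one drive $D_{c,i}$ is not quiet, and the levels below $c-1$ are full. If $c\le L$, then $4i-2\le\pi_c\le4i$.*

*In both states, $\pi_\ell\in\{4,8,\dots,4B\}$ for $c<\ell\le L$.*

*An episode begins at the time $k_0$ when its start relay turns on, with $k_0=0$ for level $L+1$. Level $c-1$ is in position $0$ from time $k_0+1$ (direct) or $k_0+2$ (gated) through the first calm time that follows. At earlier positive times of the episode it is full.*

*Proof.* We use induction on $k$.

*The first step.* At the point $0$, each $v_j$ has score within $\nu_\ell$ of $1$. An unforced $u_j^\pm$ has score below $1-\nu_\ell$. So every level becomes full, except level $L$ in the direct design. That level receives the force $K/\eta$ and goes to position $0$, by the comparison in Lemma 5(b). The coordinate $o$ becomes $1$.

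In the gated design the top gate selects $h_1=K/\eta$, and the other gates select $h_0=1$. In both designs the drives below the top have magnitude at most $2K\nu_\ell\le\omega_\ell$. The top drive equals $K\lambda/\eta$ and is not quiet. Thus $\mathbf w^1$ is in an episode with $c=L+1$.

*How drives evolve.* Consider the transitions allowed by Lemma 5.

- If both relays of a drive are off, the drive is $0$.
- If only its start relay is on, it is at least $K(1-\nu_\ell)>1$.
- Just after its stop relay turns on, it is positive, since $(1+\lambda)(1-\nu_\ell)>1+\nu_\ell$.
- While both relays stay on, (9) shows that its next value $D^+$ satisfies $|D^+-\lambda D|\le\eta\omega_\ell$.

Hence $D\ge-\omega_\ell$ persists. The bound $D\le q$ persists until the start relay next turns on. In the gated design, a quiet drive has $|z(h_i)|\le q+\tau<1\le z(h_0)$, so $h_i$ stays zero. A quiet drive therefore stays quiet until its start relay next turns on.

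*Levels that do not move.* If all drives of a level are quiet, then the force on the level below is weak. It is zero in the gated design. In the direct design it lies in $[-B\omega_\ell,\lambda/2]$, and (8) applies. The sign hypothesis of Lemma 5 holds in the direct design because only coordinates $u_j^+$ are ever selected. When $F=0$, the signs can be chosen freely.

A full level under a weak force stays full. Each level above $c$ also keeps its position, because its next relay is a sensor and the level below it is not full.

*A calm step.* Only level $c$ can change position, and it advances by at most one. If a start relay turns on, an episode begins with all lower levels full. If level $c$ becomes full, the current level becomes $c+1$. Otherwise the state remains calm with the same $c$.

*A direct episode.* At time $k_0$, the force on level $c-1$ is at least $K(1-\nu_c)-B\omega_c\ge3/\eta$. As long as the drive is not quiet, (8) shows that the force is at least $q-B\omega_c\ge2\sigma_{c-1}/\eta$. It never exceeds $8/\eta^2+1$. By Lemma 5(b), level $c-1$ is reset and then held in position $0$.

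*A gated episode.* At time $k_0$ the force is zero, and

$$z(h_i)\ge K(1-\nu_c)-\tau>1/\eta\ge z(h_0).$$

So $h_i$ is selected at time $k_0+1$. While it is selected, $z(h_0)=1$ and

$$-1<z(h_i)\le\lambda h_i+8/\eta^2+\tau\le9/\eta^3.$$

Thus $h_i$ can remain selected only with a value in $[1,9/\eta^3]$. The force is $F=Kh_i\in[4/\eta,36/\eta^4]$, with the fixed signs $H_{ij}$. Lemma 5(b) again resets and holds level $c-1$.

If $h_0$ replaces $h_i$, then $z(h_i)\le1$, so $D_{c,i}\le1-\lambda+\tau\le q$. The drive is then quiet at the next time.

*The end of an episode.* In both designs the drive can become quiet only when its stop relay is on. For $c\le L$, that relay is off before time $k_0+2$. From then until the episode ends, level $c-1$ is in position $0$, so the sensor $4i+1$ is not ready. Hence $\pi_c\le4i$ throughout, with equality at the end. The reset turns off all relays of level $c-1$ at once, so the drives of that level remain quiet and the lower levels remain full. The episode can therefore end only in a calm state with current level $c-1$. □

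**Lemma 7.** *In both designs, $T\ge B^L$.*

*Proof.* Call the run *finished* when it is calm and all levels are full. We first show that $d_k>\varepsilon$ at every earlier time. This is clear for $k=0$.

Suppose that $k\ge1$, the run is not finished, and $d_k\le\varepsilon$. All scales are at least one, so each value changes by at most $\varepsilon$. Nonzero values exceed $1/2$, so the support does not change. By (9), every nonzero $v_j$ satisfies

$$|\eta v_j-1|\le\nu_\ell+\varepsilon\le2\nu_\ell,\tag{11}$$

and so does $o$. Every drive whose two relays are on therefore has magnitude at most $2\omega_\ell$.

*Case 1: an episode is in progress and its stop relay is on.* In the direct design, $D_{c,i}\le2\omega_c\le q$, so the drive is quiet. This is a contradiction. In the gated design, $h_i$ is selected and

$$\eta h_i\le2\omega_c+\tau+\varepsilon<\eta,$$

which contradicts $h_i\ge1$.

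*Case 2: any other unfinished state.* Now $c\le L$, and relay $j=\pi_c+1$ is ready. Its score is at least $1+\sigma_c/4$. For a non-sensor this follows from (10). For a sensor it follows from (6) and (11), since both inputs are at least $0.98/\eta$.

The drives of level $c+1$ are quiet, so each has both relays on or both off. The force on level $c$ is therefore zero (gated) or at most $2B\omega_{c+1}\le\eta\sigma_c/64$ (direct). Substituting $u_j\le z(u_j)+\varepsilon$ into (6) gives

$$z(u_j)\le1+\frac{\sigma_c}{16}+\frac{F+\varepsilon}\eta<1+\frac{\sigma_c}4.$$

By Lemma 5(a) the support changes, which is a contradiction.

It remains to count the steps. Level $1$ needs at least $N\ge B$ steps to pass from position $0$ to position $N$. When a level $\ell\ge2$ makes this passage, each of its $B$ start relays resets level $\ell-1$. The following sensor cannot turn on until level $\ell-1$ is full again. By induction, the passage takes at least $B^\ell$ steps. The first episode puts level $L$ in position $0$, so the run cannot finish before time $B^L$. □

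### Proof of Theorem 1

*Proof.* Use the gated design. All quotas are one, every group has at most $B+1$ features, and $p\le4NL$. For a constant $C_1$ depending only on $\kappa$ and $\gamma$,

$$e_{L+1}\le(C_1B)^L,\qquad\varepsilon\ge\frac1{C_1B^2}.$$

Lemma 4 then gives $R\le(C_2B)^{L+5}$ for another such constant $C_2\ge1$.

Fix $B$ so large that $B\ge(C_2B)^{1-\delta/2}$. Given a large $r$, let $L$ be the largest integer with $(C_2B)^{L+5}\le r$. Then $R\le r$ and $p=O(\log r)$. By Lemma 7,

$$T\ge B^L\ge\Big(\frac r{(C_2B)^6}\Big)^{1-\delta/2}\ge r^{1-\delta}$$

once $r$ is large enough. □

### Proof of Theorem 2

*Proof.* Rescale $f$ so that $\rho_+=1$. Then $\eta=\gamma$ and $\rho_-\ge1/\kappa$. Write $S_k=\mathrm{supp}(\mathbf w^k)$. Say that step $k$ *opens* group $g$ if $g$ meets $S_{k+1}\setminus S_k$. Define

$$\psi_k=\|[\nabla f(\mathbf w^k)]_{S_k}\|,\qquad\phi_g(\mathbf w)=\max_{V\subseteq g,\ |V|\le\min(s,\mathbf t_g)}\|[\nabla f(\mathbf w)]_V\|.$$

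Each $\phi_g$ is $1$-Lipschitz on $\Omega(s,\mathbf t)$, because the union of $V$ with two feasible supports is a support in $\Omega(3s,3\mathbf t)$.

*One step.* Let $\mathbf z=\mathbf w^k-\gamma\nabla f(\mathbf w^k)$. Then

$$\gamma\nabla f(\mathbf w^k)=(\mathbf w^k-\mathbf w^{k+1})+(\mathbf w^{k+1}-\mathbf z).$$

Optimality of the projection gives $\|\mathbf z_{S_k\setminus S_{k+1}}\|\le\|\mathbf z_{S_{k+1}\setminus S_k}\|\le d_k$. If a coordinate $a\in g$ enters the support, it could be exchanged for any unselected coordinate of $g$. Every unselected entry of $\mathbf z_g$ therefore has magnitude at most $|\mathbf z_a|\le d_k$. Consequently,

$$\psi_k\le\frac{2d_k}\gamma,\qquad\text{and}\qquad\phi_g(\mathbf w^k)\le\frac{2\sqrt s\,d_k}\gamma\ \text{ if step $k$ opens $g$}.\tag{12}$$

*Several steps.* Suppose that steps $a,\dots,k-1$ open only groups in a family $\mathcal H$. Put $G=\psi_a+\sum_{g\in\mathcal H}\phi_g(\mathbf w^a)$. The vector $\mathbf w^k-\mathbf w^a$ is supported on $S_a\cup\bigcup_{g\in\mathcal H}(S_k\cap g)$. By descent and restricted strong convexity,

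$$0\le f(\mathbf w^a)-f(\mathbf w^k)\le G\|\mathbf w^k-\mathbf w^a\|-\frac1{2\kappa}\|\mathbf w^k-\mathbf w^a\|^2.$$

Hence

$$\|\mathbf w^k-\mathbf w^a\|\le2\kappa G,\qquad f(\mathbf w^a)-f(\mathbf w^k)\le\frac{\kappa G^2}2.\tag{13}$$

*A block.* Consider steps $a,\dots,b-1$, and let $d$ be the length of the longest. Suppose they open exactly the groups $g_1,\dots,g_j$, for the first time at steps $k_1\le\dots\le k_j$. Put $G_i=\psi_a+\sum_{l\le i}\phi_{g_l}(\mathbf w^a)$.

By (12), $G_0\le2d/\gamma$. By (13), $\|\mathbf w^{k_i}-\mathbf w^a\|\le2\kappa G_{i-1}$. The Lipschitz property and (12) now give

$$G_i\le(1+2\kappa)G_{i-1}+\frac{2\sqrt s\,d}\gamma,\qquad\text{so}\qquad G_j\le(4\kappa)^j\,\frac{2\sqrt s\,d}\gamma.$$

Let $b'\ge b$ be any time such that steps $a,\dots,b'-1$ open no further group. Combining (13) with (3) yields

$$f(\mathbf w^a)-f(\mathbf w^{b'})\le Q_j\big(f(\mathbf w^a)-f(\mathbf w^b)\big),\tag{14}$$

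where

$$Q_0=\frac{4\kappa}{\gamma(1-\gamma)},\qquad Q_j=\frac{(4\kappa)^{2j+1}s}{\gamma(1-\gamma)}\quad(j\ge1).$$

*Induction on the number of groups.* Let $M_j$ be the greatest length of an interval of steps that are all longer than $\varepsilon$ and together open at most $j$ groups. It is finite by (3). Put $M_{-1}=0$.

Take such an interval, ending at $\mathbf w^{b'}$. Cut it into blocks of length $M_{j-1}+1$ and a shorter remainder. Each block opens at least $j$ groups, so it opens every group that the interval opens. By (14), each block multiplies $f-f(\mathbf w^{b'})$ by at most $1-1/Q_j$.

This difference starts at no more than $R\varepsilon^2$. By (3), it exceeds $(1-\gamma)\varepsilon^2/(2\gamma)$ at the start of the last block. There are therefore at most $1+Q_j\Lambda$ blocks, and

$$M_j+1\le(2+Q_j\Lambda)(M_{j-1}+1)\le2Q_j\Lambda\,(M_{j-1}+1).$$

Finally, $T\le M_m\le\prod_{j=0}^m2Q_j\Lambda$, which is the stated bound. □

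### Proof of Theorem 3

*Proof.* Use the direct design with $L=m$ and any $B\ge2$. There are exactly $m$ groups, and

$$s=Nm+1\le6Bm,\qquad p=3Nm+2\le3s.$$

Lemma 7 gives $T\ge B^m\ge(s/(6m))^m$.

For fixed $m$, $\kappa$ and $\gamma$, the recursion of Section 5.3 makes each of $e_\ell$, $\tau_\ell$ and $\sigma_\ell$ a constant times a fixed power of $N$. Hence $e_{L+1}$ and $1/\varepsilon$ are bounded by polynomials in $s$. Lemma 4 then gives $R\le s^C$. □
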